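\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\ma}[1]{\ensuremath{\mathsf{#1}}}
\renewcommand{\vec}[1]{\ensuremath{\mathbf{#1}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{THE PATCHES OF A RANDOM SPANNING FOREST:\\ LOG-CONCAVITY AND BOUNDARY SIZE ON EVERY GRAPH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing a graph signal with a random spanning forest produces a signal that is constant on random patches, the trees of the forest. We bound the boundary of these patches from above and below on every weighted graph, with optimal exponents. The main tool is a new structural property: the probabilities that given nodes fall in distinct trees are the coefficients of a Lorentzian polynomial. Three consequences are derived. On bounded-degree graphs with an excluded minor, a forest of parameter $q$ cuts $\mathcal{O}(q^{1/3})$ edges per node. On every vertex-transitive graph with $n$ nodes, the path joining two random nodes of the uniform spanning tree has at least $\sqrt n$ nodes on average, which proves a conjecture of Benjamini and Kozma. Finally, the growth exponent of three-dimensional loop-erased random walk is at least $3/2$.
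\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider a graph with $n$ nodes and Laplacian $\ma L$, a signal $\vec y\in\mathbb R^n$ and a parameter $q>0$. Tikhonov smoothing minimizes
\begin{equation}
\label{eq:cost}
J(\vec z)=q\|\vec y-\vec z\|^2+\vec z^t\ma L\vec z,
\end{equation}
and the minimizer is $\hat{\vec x}=\ma K\vec y$, where $\ma K=q(q\ma I+\ma L)^{-1}$. Pilavci, Amblard, Barthelm\'e and Tremblay~\cite{pabt,pabt2} estimate $\hat{\vec x}$ without bias by drawing a random spanning forest. Their estimator $\tilde{\vec x}$ copies the value of each root onto its tree, and their estimator $\bar{\vec x}$ averages $\vec y$ over each tree. They compute both variances, and observe on an image that one realisation is made of flat patches with ragged outlines.

These variances control the first term of $J$. The second term lives on the outlines, so it depends on the probability that two neighbours fall in different trees. Unlike the law of a root, this probability cannot be read off $\ma K$. The expected weight of the edges between patches is $qn(\ell-1)/2$, where $\ell$ is the mean number of nodes on the path from a node to its root (Proposition~\ref{prop:count}). For white noise, $\ell$ is also the number of copies of $\tilde{\vec x}$ needed to minimize $J$ up to a constant factor. We ask how large $\ell$ is on a given graph. As the path to the root is a loop-erased random walk, this is also a basic question about that walk.\\

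\noindent\textbf{State-of-the-art.} The probability that two nodes share a tree has been analyzed on mean-field graphs and on trees~\cite{agmq,adk}. On lattices, the loop-erased walk takes $R^{\beta+o(1)}$ steps to reach distance $R$, with $\beta=5/4$ on $\mathbb Z^2$~\cite{kenyon}. On $\mathbb Z^3$ the exponent exists~\cite{shiraishi} and simulations give $1.624$~\cite{wilson3d}, but the best proved bounds we know of are Lawler's $1<\beta\le5/3$~\cite{lawler88,lawler99}. Benjamini and Kozma~\cite{bk} showed that the loop-erased walk between two nodes of a torus of dimension at least five has length of order $\sqrt n$. They conjectured a lower bound of this order for all vertex-transitive graphs. Such bounds are known under mixing assumptions that express high dimension~\cite{mns}. For bounded-degree planar graphs, the recurrence of local limits~\cite{bs} implies that the fraction of cut edges vanishes with $q$, but gives no polynomial rate.\\

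\noindent\textbf{Contribution.} We prove that:
\begin{itemize}
\item on every weighted graph, the probabilities that $k$ nodes lie in $k$ distinct trees form a Lorentzian polynomial (Theorem~\ref{th:lor}). In particular, for i.i.d.\ nodes they are log-concave in $k$;
\item on every weighted graph, the size of the patches is bounded below by a cubic, and above by a quadratic, function of their boundary (Theorem~\ref{th:main}). Both exponents are optimal;
\item the Benjamini--Kozma conjecture holds, with constant $1$ (Corollary~\ref{cor:trans});
\item $\beta\ge3/2$ on $\mathbb Z^3$ (Theorem~\ref{th:z3});
\item $\ell=\mathcal O(q^{-2/3})$ on bounded-degree graphs with an excluded minor (Theorem~\ref{th:minor}).
\end{itemize}
The new ingredients are Theorem~\ref{th:lor} and the quadratic bound it implies. The cubic bound extends Lawler's third-moment argument~\cite{lawler88} to all graphs. Proposition~\ref{prop:size} combines arguments from~\cite{fs,salisbury,lps}.\\

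\noindent\textbf{Structure of the paper.} Section~\ref{sec:background} collects definitions and known facts. Section~\ref{sec:patches} contains the results valid on every graph. Section~\ref{sec:applications} applies them to three families of graphs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}
\label{sec:background}

\noindent\textbf{Notations and preliminary definitions.} Graphs are undirected and without loops, and finite unless stated otherwise. We write $\V$ for the node set, $\ma W$ for the weight matrix and $d_i=\sum_j\ma W_{ij}$, so that $\ma L=\diag(d_i)-\ma W$. For a positive vector $\vec q$, set $\ma Q=\diag(\vec q)$ and $\ma M=\ma Q+\ma L$. The principal submatrix on a set $A$ is $\ma M_A$, and the empty determinant is $1$.

A \emph{path system} $\Gamma$ is a set of node-disjoint, self-avoiding, oriented paths. A path may consist of a single node. The weight $w(\Gamma)$ is the product of $\ma W_{ij}$ over the edges of $\Gamma$ and of $q_j$ over the last nodes $j$ of its paths. We also write $\Gamma$ for the set of nodes covered.\\

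\noindent\textbf{Random spanning forests (RSFs).} The RSF $\Phi_{\ma Q}$ is a rooted spanning forest, drawn with probability proportional to the product of its edge weights and of $q_r$ over its roots $r$~\cite{ag,pabt}. We write $\Phi_q$ when $\ma Q=q\ma I$. The \emph{branch} $\gamma_i$ is the path from $i$ to its root, and $|\gamma_i|$ is its number of nodes. We write $i\sim j$ if $i$ and $j$ share a tree. A list of nodes is \emph{separated} if no two of its entries share a tree, that is, if their branches are disjoint. The matrix-tree theorem gives
\begin{equation}
\label{eq:paths}
\PP(\text{every path of }\Gamma\text{ is a branch})=w(\Gamma)\,\frac{\det\ma M_{\V\setminus\Gamma}}{\det\ma M}.
\end{equation}

The \emph{killed walk} moves from $i$ to $j$ with probability $\ma W_{ij}/(d_i+q_i)$ and dies with probability $q_i/(d_i+q_i)$. By Wilson's algorithm~\cite{wilson}, $\gamma_i$ is distributed as the loop-erasure of a killed walk from $i$. Given $\gamma_i$, the branch of $j$ joins $\gamma_i$ where an independent killed walk from $j$ first hits it, and $j\not\sim i$ if this walk dies without hitting it.\\

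\noindent\textbf{Lorentzian polynomials.} These form a class of homogeneous polynomials with nonnegative coefficients, introduced in~\cite{bh} and, under another name, in~\cite{alov}. Write $\partial_{\vec z}=\sum_iz_i\partial_i$. We only use the following facts~\cite[Section 2]{bh}.
\begin{itemize}
\item[(L1)] A quadratic form with nonnegative coefficients is Lorentzian if and only if its Hessian has at most one positive eigenvalue.
\item[(L2)] Let $k\ge3$ and $f=\sum_{|A|=k}c_A\prod_{i\in A}x_i$, with every $c_A>0$. If all the $\partial_if$ are Lorentzian, then so is $f$.
\item[(L3)] If $f$ is Lorentzian, then so are $f|_{x_i=0}$ and $\partial_{\vec z}f$ for every $\vec z\ge0$.
\end{itemize}

\section{The patches of an RSF}
\label{sec:patches}

\noindent\textbf{A Lorentzian polynomial.} For $2\le k\le n$, define
\[
f_k(\vec x)=\sum_{|A|=k}\PP(A\text{ is separated in }\Phi_{\ma Q})\prod_{i\in A}x_i .
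\]
\begin{theorem}
\label{th:lor}
For every weighted graph and every positive $\vec q$, the polynomial $f_k$ is Lorentzian.
\end{theorem}
\begin{proof}
We enlarge the family of polynomials so that nodes can be disconnected one at a time. For $U\subseteq\V$, let $\ma M^U$ be $\ma M$ with its off-diagonal entries outside $U\times U$ set to zero. It is symmetric and strictly diagonally dominant, with a positive diagonal and nonpositive entries elsewhere. Hence its principal minors are positive and its inverse is nonnegative. Define
\[
F_k^U(\vec x)=\sum_\Gamma w(\Gamma)\,\det\ma M^U_{\V\setminus\Gamma}\prod_{a\text{ starts a path of }\Gamma}x_a ,
\]
where $\Gamma$ ranges over the systems of $k$ paths whose edges all lie inside $U$. Single-node paths are allowed anywhere in $\V$, so every square-free monomial of degree $k$ has a positive coefficient. By Eq.~\eqref{eq:paths}, $F_k^\V=\det\ma M\cdot f_k$. We show that $F_k^U$ is Lorentzian by induction on $k+|U|$.

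\emph{The case $k=2$.} Let $\vec u=(\ma M^U)^{-1}\vec q$, a positive vector. The matrix $\diag(\vec u)\,\ma M^U\diag(\vec u)$ has row sums $u_iq_i$. It therefore equals $\ma Q'+\ma L'$, where $q'_i=u_iq_i$ and $\ma L'$ is the Laplacian with weights $u_iu_j\ma W_{ij}$ on the edges inside $U$. Let $\PP'$ be the law of the RSF of this new graph.

The rescaling multiplies $w(\Gamma)$ by $\prod_{v\in\Gamma}u_v^2$ and divides it by $u_a$ for each starting node $a$. It divides $\det\ma M^U_{\V\setminus\Gamma}/\det\ma M^U$ by $\prod_{v\in\Gamma}u_v^2$. Eq.~\eqref{eq:paths} for $\PP'$ thus gives
\[
\partial_a\partial_bF_2^U=\det\ma M^U\cdot u_au_b\,\bigl(1-\PP'(a\sim b)\bigr).
\]
This also holds for $a=b$, where both sides vanish. The matrix $(\PP'(a\sim b))_{a,b}$ is an average of block-diagonal matrices with all-ones blocks, so it is positive semi-definite. The Hessian is then a rank-one matrix minus a positive semi-definite one, and (L1) applies.

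\emph{The case $k\ge3$.} By (L2), it is enough to show that each $\partial_cF_k^U$ is Lorentzian. This derivative sums over the systems in which a path starts at $c$. If $c\notin U$, that path is the single node $c$, and
\[
\partial_cF_k^U=\frac{q_c}{\ma M_{cc}}\,F_{k-1}^U\big|_{x_c=0}.
\]
Now let $c\in U$ and $U'=U\setminus\{c\}$. The systems in which $c$ is a single-node path contribute $\partial_cF_k^{U'}$, which does not involve $x_c$. In any other system $\Gamma$, the path from $c$ first steps to some $j\in U'$. Removing $c$ leaves a system $\Gamma'$ with edges inside $U'$, which avoids $c$ and has a path starting at $j$. For each neighbour $j\in U'$ of $c$ this is a bijection, and
\[
w(\Gamma)=\ma W_{cj}\,w(\Gamma'),\qquad
\det\ma M^{U'}_{\V\setminus\Gamma'}=\ma M_{cc}\det\ma M^U_{\V\setminus\Gamma}.
\]
Therefore
\[
\partial_cF_k^U=\Bigl[\Bigl(\partial_c+\sum_{j\in U'}\frac{\ma W_{cj}}{\ma M_{cc}}\,\partial_j\Bigr)F_k^{U'}\Bigr]_{x_c=0}.
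\]
In both cases, the induction hypothesis and (L3) show that $\partial_cF_k^U$ is Lorentzian.
\end{proof}

\noindent\textbf{Log-concavity.} For random nodes independent of the forest, let $p(\cdots)$ be the probability that they are separated.
\begin{corollary}
\label{cor:logc}
Let $\xi_1,\dots,\xi_k,\zeta,\zeta'$ be independent random nodes, with $\zeta$ and $\zeta'$ identically distributed. Writing $\bm\xi=(\xi_1,\dots,\xi_k)$, one has
\[
p(\bm\xi)\;p(\bm\xi,\zeta,\zeta')\le p(\bm\xi,\zeta)^2 .
\]
\end{corollary}
\begin{proof}
Assume $p(\bm\xi)>0$, as the claim is trivial otherwise. Add $r\ge k+2$ isolated nodes to the graph, each of which forms a tree by itself. Let $\bm\pi_1,\dots,\bm\pi_k,\bm\pi$ be the laws of $\xi_1,\dots,\xi_k,\zeta$, and let $\vec e$ be the uniform law on the new nodes. On the enlarged graph, the Hessian $\ma H$ of $\partial_{\bm\pi_1}\cdots\partial_{\bm\pi_k}f_{k+2}$ satisfies
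\[
\bm\pi^t\ma H\bm\pi=p(\bm\xi,\zeta,\zeta'),\quad
\bm\pi^t\ma H\vec e=p(\bm\xi,\zeta),\quad
\vec e^t\ma H\vec e=(1-\tfrac1r)\,p(\bm\xi)>0.
\]
By Theorem~\ref{th:lor}, (L3) and (L1), $\ma H$ is not positive definite on the plane spanned by $\bm\pi$ and $\vec e$. Hence $(\bm\pi^t\ma H\bm\pi)(\vec e^t\ma H\vec e)\le(\bm\pi^t\ma H\vec e)^2$. Let $r\to\infty$.
\end{proof}

For a fixed partition this is a form of Newton's inequality. It is not preserved by mixing partitions in general, so it reflects a property of the RSF law.\\

\noindent\textbf{Two counting identities.} From now on $\ma Q=q\ma I$. Let $D_v$ be the number of nodes whose branch contains $v$, including $v$ itself, and set
\[
m_v=\EE D_v,\qquad
\ell=\frac1n\sum_vm_v=\frac1n\sum_i\EE|\gamma_i|,\qquad
\Sigma=\sum_{i,j}\PP(i\sim j).
\]
Thus $\Sigma/n$ is the mean size of the patch containing a uniform node. The boundary at $v$ is measured by
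\[
b_v=\sum_a\ma W_{va}\PP(a\not\sim v),\qquad
t_v=\sum_{a,a'}\ma W_{va}\ma W_{va'}\PP(v,a,a'\text{ are separated}).
\]
\begin{proposition}
\label{prop:count}
One has $q\,m_v=q+b_v$, so the edges between patches have expected total weight $\frac12\sum_vb_v=qn(\ell-1)/2$. Moreover:
\[
q^2\Sigma=\sum_v\bigl(q^2+2qb_v+t_v\bigr).
\]
\end{proposition}
\begin{proof}
Take a forest and a node $i\ne v$ whose branch enters $v$ through an edge $av$. Delete this edge and root the detached subtree at $i$. The result is a forest in which $a\not\sim v$, and its weight is the old weight times $q/\ma W_{va}$. The operation is a bijection, since $i$ is recovered as the root of $a$. Summing over $i$ and $a$ gives $q(m_v-1)=b_v$.

Next, classify the ordered pairs $i\sim j$ by the first node $v$ common to their branches. The pair $i=j=v$ contributes $1$. The pairs in which exactly one of $i,j$ equals $v$ contribute $2(m_v-1)=2b_v/q$ in expectation. In the remaining pairs, the branches enter $v$ through distinct edges $av$ and $a'v$. Deleting both, and rooting the detached subtrees at $i$ and $j$, is a bijection onto the forests in which $v,a,a'$ are separated. These pairs contribute $t_v/q^2$.
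\end{proof}

\noindent\textbf{Boundary versus size.} As $m_v=1+b_v/q$, the next result compares the size of the patches with their boundary.
\begin{theorem}
\label{th:main}
For every weighted graph and every $q>0$,
\[
\sum_v\frac{q}{d_v+q}\,m_v^3\;\le\;\Sigma\;\le\;\sum_vm_v^2 .
\]
\end{theorem}
\begin{proof}
Apply Corollary~\ref{cor:logc} with $k=1$, $\xi_1=v$ and $\PP(\zeta=a)=\ma W_{va}/d_v$. It gives $t_v\le b_v^2$, which is also true when $d_v=0$. By Proposition~\ref{prop:count},
\[
q^2\Sigma\le\sum_v(q+b_v)^2=q^2\sum_vm_v^2 .
\]

For the lower bound, let $H(A)=\sum_j\PP(\text{the killed walk from }j\text{ hits }A)$. By Wilson's algorithm, $\Sigma=\sum_i\EE H(\gamma_i)$. Fix $v$ and condition on $\gamma_v$. Put $A=\gamma_v\setminus\{v\}$ and $\ma G=(\ma M_{\V\setminus A})^{-1}$. A walk from $j\notin A$ reaches $v$ without having hit $A$ with probability $\ma G_{jv}/\ma G_{vv}$. Hence
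\[
\theta_v:=\EE[D_v\mid\gamma_v]=\sum_{j\notin A}\ma G_{jv}/\ma G_{vv}.
\]
A walk from $v$ dies without hitting $A$ with probability $q\sum_j\ma G_{vj}=q\,\ma G_{vv}\theta_v$. The difference $H(\gamma_v)-H(A)$ counts the walks that hit $v$ and never hit $A$. By the Markov property and $\ma G_{vv}\ge1/\ma M_{vv}$,
\[
H(\gamma_v)-H(\gamma_v\setminus\{v\})=q\,\ma G_{vv}\theta_v^2\ge\frac{q}{d_v+q}\,\theta_v^2 .
\]
Summed over $v\in\gamma_i$, the left-hand side telescopes to $H(\gamma_i)$. Each $v$ lies on $D_v$ branches, so
\[
\Sigma\ge\sum_v\frac{q}{d_v+q}\,\EE[D_v\theta_v^2]=\sum_v\frac{q}{d_v+q}\,\EE[\theta_v^3].
\]
Jensen's inequality and $\EE\theta_v=m_v$ give the claim.
\end{proof}

\noindent\textbf{Reading the size from the filter.} Up to universal constants, $\Sigma$ is determined by $\ma K$. Define
\[
\eta=\min_{\bm\mu}\sum_{u,v}\mu_u\mu_v\ma K_{uv}^2,
\]
where $\bm\mu$ ranges over probability vectors. At a minimizer, the first-order conditions read
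\begin{equation}
\label{eq:kkt}
\sum_u\mu_u\ma K_{vu}^2\ge\eta\quad\text{for all }v,\text{ with equality if }\mu_v>0.
\end{equation}
The upper bound below is the intersection estimate of Fitzsimmons and Salisbury~\cite{fs,salisbury}. The lower bound uses the symmetry argument of Lyons, Peres and Schramm~\cite{lps}. We give the proofs in our setting.
\begin{proposition}
\label{prop:size}
One has $\dfrac1{16\eta}\le\Sigma\le\dfrac{64}\eta$.
\end{proposition}
\begin{proof}
Let $X$ and $Y$ be independent killed walks from $i$ and $j$. Then $\PP(i\sim j)$ is the probability that $Y$ hits the loop-erasure of $X$. Let $\tau_v^X$ be $q/(d_v+q)$ times the number of visits of $X$ to $v$. One has $\EE\tau_v^X=\ma K_{iv}$ and, by the Markov property, $\EE[\tau_u^X\tau_v^X]\le(\ma K_{iu}+\ma K_{iv})\ma K_{uv}$. Take a minimizer $\bm\mu$ and set $Z=\sum_v\mu_v\tau_v^X\tau_v^Y$. As $\ma K$ is doubly stochastic,
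\[
\sum_{i,j}\EE Z=1,\qquad\sum_{i,j}\EE Z^2\le4\eta .
\]

Let $Z_{s,t}$ be the conditional expectation of $Z$ given $X$ up to time $s$ and $Y$ up to time $t$. If $X_s=Y_t\in\V$, then $Z_{s,t}\ge\eta$ by Eq.~\eqref{eq:kkt}. Doob's $L^2$ inequality, applied to each of the two independent walks in turn, gives $\EE\sup_{s,t}Z_{s,t}^2\le16\,\EE Z^2$. Thus $\PP(i\sim j)\le16\,\EE Z^2/\eta^2$, and summing gives the upper bound.

Now view $Z$ as a weighted count of the pairs $(s,t)$ with $X_s=Y_t\in\V$. For such a pair, let $(\sigma_0,\sigma_1,\dots)$ be the loop-erasure of $(X_0,\dots,X_s)$. Let $\alpha$ be the least index such that $X$ visits $\sigma_\alpha$ at a time $\ge s$. Define $\alpha'$ likewise for $Y$ and times $\ge t$. Given the two pasts, the two futures are i.i.d., so $\alpha'\le\alpha$ with probability at least $1/2$. In that case $Y$ hits the loop-erasure of $X$, because $\sigma_0,\dots,\sigma_\alpha$ are never erased.

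Let $Z'\le Z$ count only the pairs with $\alpha'\le\alpha$. By Cauchy--Schwarz,
\[
\frac14\le\Bigl(\sum_{i,j}\EE Z'\Bigr)^2\le\sum_{i,j}\PP(Z'>0)\cdot\sum_{i,j}\EE Z^2\le4\eta\,\Sigma .\qedhere
\]
\end{proof}

\noindent\textbf{Back to smoothing.} Let $\vec y$ be centred with identity covariance, and let $\tilde{\vec x}_N$ be the average of $\tilde{\vec x}$ over $N$ independent forests. For every $\vec z$, one has $J(\vec z)-J(\hat{\vec x})=(\vec z-\hat{\vec x})^t\ma M(\vec z-\hat{\vec x})$. Values on different trees are uncorrelated, so $\EE\,\tilde{\vec x}^t\ma M\tilde{\vec x}=qn+\sum_vb_v=qn\ell$. Also $\EE\,\hat{\vec x}^t\ma M\hat{\vec x}=q\Tr\ma K$ and $\EE J(\hat{\vec x})=q(n-\Tr\ma K)$. Since $\tilde{\vec x}$ is unbiased,
\[
\frac{\EE J(\tilde{\vec x}_N)-\EE J(\hat{\vec x})}{\EE J(\hat{\vec x})}=\frac1N\cdot\frac{n\ell-\Tr\ma K}{n-\Tr\ma K}.
\]
This lies between $\ell/N$ and $2\ell/N$ as soon as $\Tr\ma K\le n/2$. The upper bound also holds for $\bar{\vec x}$, which is a conditional expectation of $\tilde{\vec x}$~\cite{pabt}.

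\section{Applications}
\label{sec:applications}

\noindent\textbf{Vertex-transitive graphs.} Suppose that the weight-preserving automorphisms act transitively on $\V$, and let $d$ be the common degree. Set $\nu=n/\Tr\ma K^2$, the factor by which the filter $\ma K$ divides the variance of white noise.
\begin{corollary}
\label{cor:trans}
On a vertex-transitive graph,
\[
\tfrac14\,\nu^{1/2}\le\ell\le4\bigl((1+d/q)\,\nu\bigr)^{1/3}.
\]
Moreover, if the graph is connected, the path joining two independent uniform nodes in the (weighted) uniform spanning tree has at least $\sqrt n$ nodes on average.
\end{corollary}
\begin{proof}
By symmetry $m_v=\ell$ for all $v$, and Theorem~\ref{th:main} reads
\begin{equation}
\label{eq:trans}
\frac{q}{d+q}\,\ell^3\le\frac\Sigma n\le\ell^2 .
\end{equation}
The matrix $(\ma K_{uv}^2)_{u,v}$ is positive semi-definite and has constant row sums. The uniform vector is therefore a minimizer, and $\eta=1/(n\nu)$. Proposition~\ref{prop:size} gives $\nu/16\le\Sigma/n\le64\nu$, and the first claim follows.

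As $q\to0$ on a connected graph, $\Phi_q$ tends to the uniform spanning tree with an independent uniform root. Then $\Sigma/n\to n$, and Eq.~\eqref{eq:trans} gives the second claim.
\end{proof}

The path in the second claim is distributed as a loop-erased walk between the two nodes, so this proves the conjecture of~\cite{bk}.

Neither exponent in Eq.~\eqref{eq:trans} can be improved. On the complete graph with $q\to0$, one has $\Sigma/n=n$ and $\ell\sim\sqrt{\pi n/2}$. On a long cycle with $q\le1$, the mean number of trees is $\Tr\ma K\asymp n\sqrt q$, so $\ell\asymp q^{-1/2}$ by Proposition~\ref{prop:count}. There $\Sigma/n\asymp\nu\asymp q^{-1/2}\asymp q\ell^3$.\\

\noindent\textbf{The cubic lattice.} Let $\Lambda_R$ be the number of steps that the infinite loop-erased random walk on $\mathbb Z^3$ takes to leave the ball $B_R$ of radius $R$ around its starting point. The growth exponent is $\beta=\lim_{R\to\infty}\log\EE\Lambda_R/\log R$~\cite{shiraishi}.

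We use the uniform spanning tree $T$ of $\mathbb Z^3$, the limit of the uniform spanning trees of boxes with wired boundary. Its edges can be oriented, with one edge leaving each node, so that the forward path from any node is an infinite loop-erased walk~\cite{pemantle,blps}. Below, $c$ and $C$ are positive constants.
\begin{theorem}
\label{th:z3}
Let $0<q\le1$, and let $\gamma$ be the loop-erasure of the killed walk from the origin of $\mathbb Z^3$. Then
\[
c\,q^{-3/4}\le\EE|\gamma|\le C\,q^{-5/6}.
\]
Moreover, $\beta\ge3/2$.
\end{theorem}
\begin{proof}
Fix $q$ and consider three-dimensional tori of growing side. The lifetime of the walk is geometric, so $\ell\to\EE|\gamma|$. With $\lambda(\bm\omega)=\sum_{a=1}^3(2-2\cos\omega_a)\asymp|\bm\omega|^2$,
\[
\frac1\nu\to\int_{[-\pi,\pi]^3}\frac{q^2}{(q+\lambda(\bm\omega))^2}\,\frac{d\bm\omega}{(2\pi)^3}\asymp q^{3/2}.
\]
Corollary~\ref{cor:trans} gives the first claim.

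To remove the killing, we compare $\gamma$ with paths of $T$. Let $\ma G^q=(q\ma I+\ma L)^{-1}$ on $\mathbb Z^3$, and let $\ma G^0$ be the Green function. Fix a self-avoiding path $\sigma$ from $0$ to $y$. Use Eq.~\eqref{eq:paths} and Jacobi's identity $\det\ma M_{\V\setminus\sigma}/\det\ma M=\det(\ma M^{-1})_\sigma$ on tori, and pass to the limit. As $\ma G^q_\sigma\preceq\ma G^0_\sigma$,
\[
\PP(\gamma=\sigma)=q\det\ma G^q_\sigma\le q\det\ma G^0_\sigma .
\]
In a wired box, the spanning trees containing $\sigma$ correspond to the spanning trees of the graph in which $\sigma$ is contracted. Count them by the matrix-tree theorem, and take the Schur complement onto the contracted node. In the limit,
\[
\PP(\sigma\subset T)=\det\ma G^0_\sigma\cdot\mathrm{Cap}(\sigma),\qquad
\mathrm{Cap}(\sigma)=\vec 1^t(\ma G^0_\sigma)^{-1}\vec 1 .
\]
Let $r=\|y\|_\infty$. The path $\sigma$ contains nodes $z_0,\dots,z_r$ with $\|z_a\|_\infty=a$, and $\ma G^0_{z_az_{a'}}\le C/(1+|a-a'|)$. By Cauchy--Schwarz,
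\[
\mathrm{Cap}(\sigma)\ge\frac{(r+1)^2}{\sum_{a,a'}\ma G^0_{z_az_{a'}}}\ge\frac{c\,(r+1)}{\log(r+2)} .
\]
For $R\ge2$ and $\sigma\subset B_R$, the last three displays give
\[
\PP(\gamma=\sigma)\le\frac{Cq\log R}{1+\|y\|_\infty}\,\PP(\sigma\subset T).
\]

For each $y$, the tree $T$ contains at most one path from $0$ to $y$. This path is the union of initial segments of the forward paths from $0$ and from $y$. If it lies in $B_R$, each segment stays within distance $2R$ of its starting point. Multiplying by $|\sigma|$ and summing, we obtain
\[
\EE\bigl[|\gamma|;\,\gamma\subset B_R\bigr]
\le\sum_{y\in B_R}\frac{Cq\log R}{1+\|y\|_\infty}\cdot2\,\EE\Lambda_{2R}
\le C'qR^2\log R\cdot\EE\Lambda_{2R}.
\]

Take $q=R^{-2+\varepsilon}$ with $0<\varepsilon<1$. The probability that the walk survives $R^{2-\varepsilon/2}$ steps, or leaves $B_R$ before that time, is at most $C\exp(-cR^{\varepsilon/2})$. Since $\EE|\gamma|^2\le Cq^{-2}$, the event $\gamma\not\subset B_R$ contributes $o(1)$ to $\EE|\gamma|$. The first claim then yields, for large $R$,
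\[
\EE\Lambda_{2R}\ge c\,R^{3/2-7\varepsilon/4}/\log R .
\]
As $\varepsilon$ is arbitrary, $\beta\ge3/2$.
\end{proof}

With Lawler's upper bound, this places $\beta$ in $[3/2,5/3]$.\\

\noindent\textbf{Graphs with an excluded minor.} We now drop all symmetry. Fix $h\ge3$, and call a graph \emph{minor-free} if it has no complete minor on $h$ nodes. Planar graphs, such as pixel grids, are minor-free with $h=5$.

Given node weights $\rho_v\ge0$, give each edge $uv$ the length $(\rho_u+\rho_v)/2$, and let $\mathrm{dist}$ be the shortest-path distance. We use two known results on minor-free graphs, with a constant $C_0$ depending only on $h$.
\begin{itemize}
\item[(M1)] \emph{Spreading weights}~\cite{klpt}. If the graph has $n'$ nodes and $C_0\le r\le n'$, there are weights with $\sum_v\rho_v^2\le C_0n'/r$ for which every set of $r$ nodes has diameter greater than $4$.
\item[(M2)] \emph{Padded partitions}~\cite{kpr,klpt}. For any weights, there is a random partition into parts of diameter at most $1$ such that each ball of radius $1/C_0$ lies in a single part with probability at least $1/2$.
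\end{itemize}
\begin{theorem}
\label{th:minor}
Consider an unweighted minor-free graph of maximum degree at most $\Delta$, and let $0<q\le1$. For a constant $C$ depending only on $h$ and $\Delta$,
\[
\Sigma/n\le C/q\qquad\text{and}\qquad\ell\le Cq^{-2/3}.
\]
In particular, $\Phi_q$ cuts at most $Cq^{1/3}n$ edges on average.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:main} and Jensen's inequality, $\ell^3\le(\Delta+1)\Sigma/(qn)$, so it suffices to bound $\Sigma$. We may assume that the graph is connected. Let $k=\lceil qn\rceil$. If $k<20$, then $\Sigma\le n^2\le20n/q$. Otherwise, by Proposition~\ref{prop:size}, it suffices to prove $\eta\ge cq^2/k$.

Let $\bm\mu$ be a minimizer. If some $\mu_v>2/k$, Eq.~\eqref{eq:kkt} gives $\eta\ge\mu_v\ma K_{vv}^2\ge2q^2/(k(\Delta+1)^2)$, as required. So assume that $\mu_v\le2/k$ for all $v$. We adapt the test functions of~\cite{klpt} to the measure $\bm\mu$.

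For a large integer $s$, attach $\lceil s\mu_v\rceil$ leaves to each node $v$. The new graph is minor-free and has at most $2s$ nodes. Apply (M1) with $r=\lceil s/k\rceil$. Then $\sum\rho_v^2\le2C_0k$, so at most $2C_0k$ leaves have weight above $1$.

Let $P\subseteq\V$ have diameter at most $1$ and at least two nodes. Its nodes have weight at most $2$, so their leaves of weight at most $1$ form a set of diameter at most $4$. Hence $s\mu(P)\le r+2C_0k$, which gives $\mu(P)\le2/k$ for large $s$. The same bound holds for single nodes by assumption. We now discard the leaves, which changes no distance in $\V$.

For a partition as in (M2), set $\psi_P(v)=\min\{1,C_0\,\mathrm{dist}(v,\V\setminus P)\}$ for each part $P$. Call $\sum_v\mu_v\psi_P(v)^2$ its mass. Each mass is at most $2/k$, and for some realisation of the partition the masses sum to at least $1/2$. Collect the parts greedily into at least $k/10$ groups, each with mass between $2/k$ and $4/k$. Summing the $\psi_P$ within each group gives vectors $\vec g_a$ with disjoint supports and entries in $[0,1]$.

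An edge contributes at most $2C_0^2$ times its squared length to $\sum_a\vec g_a^t\ma L\vec g_a$. Therefore
\[
\sum_a\vec g_a^t\ma M\vec g_a\le C_0^2\Delta\sum_v\rho_v^2+qn\le C_1k,
\]
with $C_1$ depending only on $h$ and $\Delta$. At least $k/20$ of these vectors thus satisfy $\vec g_a^t\ma M\vec g_a\le20C_1$. An edge meets at most two supports, so every $\vec g=\sum_ac_a\vec g_a$ in their span satisfies
\[
\vec g^t\ma M\vec g\le40C_1\sum_ac_a^2\le20C_1k\sum_v\mu_vg(v)^2 .
\]
By the min-max principle, $\ma M^{-1/2}\diag(\bm\mu)\ma M^{-1/2}$ has at least $k/20$ eigenvalues that are at least $1/(20C_1k)$. Its squared Frobenius norm equals $\eta/q^2$. Hence $\eta\ge cq^2/k$.
\end{proof}

Partitions of minor-free graphs with polynomially small boundary have been built from random walks before, by a dedicated multi-phase procedure~\cite{kss}. Theorem~\ref{th:minor} shows that Wilson's algorithm produces one unmodified, with sizes controlled on average.

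\section{Conclusion}
\label{sec:conclusion}
The separation probabilities of an RSF form a Lorentzian polynomial on every graph. This yields a lower bound on the boundary of its patches, and hence on the length of loop-erased walks, which complements a third-moment upper bound. The exponents are optimal over all graphs, but not necessarily within a given family. The value of $\beta$ in $[3/2,5/3]$ remains unknown. So does the best exponent for the cut fraction on planar graphs, where we prove $1/3$ and the value $\beta=5/4$ on the square grid suggests that one cannot exceed $3/8$.

\begin{thebibliography}{99}
\bibitem{pabt} Y.~Y. Pilavci, P.-O. Amblard, S.~Barthelm\'e, and N.~Tremblay, ``Smoothing graph signals via random spanning forests,'' in \emph{ICASSP}, 2020, arXiv:1910.07963.
\bibitem{pabt2} Y.~Y. Pilavci, P.-O. Amblard, S.~Barthelm\'e, and N.~Tremblay, ``Graph Tikhonov regularization and interpolation via random spanning forests,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2021, arXiv:2011.10450.
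\bibitem{agmq} L.~Avena, A.~Gaudilli\`ere, P.~Milanesi, and M.~Quattropani, ``Loop-erased partitioning of a graph: mean-field analysis,'' \emph{Electron. J. Probab.}, 2022.
\bibitem{adk} L.~Avena, J.~Driessen, and T.~Koperberg, ``Loop-erased partitioning via parametric spanning trees: monotonicities \& 1D-scaling,'' \emph{Stochastic Process. Appl.}, 2024.
\bibitem{kenyon} R.~Kenyon, ``The asymptotic determinant of the discrete Laplacian,'' \emph{Acta Math.}, 2000.
\bibitem{shiraishi} D.~Shiraishi, ``Growth exponent for loop-erased random walk in three dimensions,'' \emph{Ann. Probab.}, 2018.
\bibitem{wilson3d} D.~B. Wilson, ``Dimension of the loop-erased random walk in three dimensions,'' \emph{Phys. Rev. E}, 2010.
\bibitem{lawler88} G.~F. Lawler, ``Loop-erased self-avoiding random walk in two and three dimensions,'' \emph{J. Stat. Phys.}, 1988.
\bibitem{lawler99} G.~F. Lawler, ``Loop-erased random walk,'' in \emph{Perplexing Problems in Probability}, Birkh\"auser, 1999.
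\bibitem{bk} I.~Benjamini and G.~Kozma, ``Loop-erased random walk on a torus in dimensions 4 and above,'' \emph{Comm. Math. Phys.}, 2005.
\bibitem{mns} P.~Michaeli, A.~Nachmias, and M.~Shalev, ``The diameter of uniform spanning trees in high dimensions,'' \emph{Probab. Theory Related Fields}, 2021.
\bibitem{bs} I.~Benjamini and O.~Schramm, ``Recurrence of distributional limits of finite planar graphs,'' \emph{Electron. J. Probab.}, 2001.
\bibitem{fs} P.~J. Fitzsimmons and T.~S. Salisbury, ``Capacity and energy for multiparameter Markov processes,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 1989.
\bibitem{salisbury} T.~S. Salisbury, ``Energy, and intersections of Markov chains,'' in \emph{Random Discrete Structures}, Springer, 1996.
\bibitem{lps} R.~Lyons, Y.~Peres, and O.~Schramm, ``Markov chain intersections and the loop-erased walk,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2003.
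\bibitem{ag} L.~Avena and A.~Gaudilli\`ere, ``Two applications of random spanning forests,'' \emph{J. Theoret. Probab.}, 2018.
\bibitem{wilson} D.~B. Wilson, ``Generating random spanning trees more quickly than the cover time,'' in \emph{STOC}, 1996.
\bibitem{bh} P.~Br\"and\'en and J.~Huh, ``Lorentzian polynomials,'' \emph{Ann. of Math.}, 2020.
\bibitem{alov} N.~Anari, K.~Liu, S.~Oveis Gharan, and C.~Vinzant, ``Log-concave polynomials III: Mason's ultra-log-concavity conjecture for independent sets of matroids,'' \emph{Proc. Amer. Math. Soc.}, 2024.
\bibitem{pemantle} R.~Pemantle, ``Choosing a spanning tree for the integer lattice uniformly,'' \emph{Ann. Probab.}, 1991.
\bibitem{blps} I.~Benjamini, R.~Lyons, Y.~Peres, and O.~Schramm, ``Uniform spanning forests,'' \emph{Ann. Probab.}, 2001.
\bibitem{klpt} J.~A. Kelner, J.~R. Lee, G.~N. Price, and S.-H. Teng, ``Metric uniformization and spectral bounds for graphs,'' \emph{Geom. Funct. Anal.}, 2011.
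\bibitem{kpr} P.~Klein, S.~A. Plotkin, and S.~Rao, ``Excluded minors, network decomposition, and multicommodity flow,'' in \emph{STOC}, 1993.
\bibitem{kss} A.~Kumar, C.~Seshadhri, and A.~Stolman, ``Random walks and forbidden minors III: $\mathrm{poly}(d/\varepsilon)$-time partition oracles for minor-free graph classes,'' in \emph{FOCS}, 2021, arXiv:2102.00556.
\end{thebibliography}
\end{document}
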